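# Approximation Schemes for Keyword Optimization with Independent Keywords

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser in a search-based advertising market configures its keywords before the day begins, and then pays for the matching queries until its budget runs out. Early queries of little value can therefore crowd out valuable later ones. Netzer asked whether this problem has an approximation scheme. For arbitrarily correlated traffic it has none unless P = NP. For independent keywords, the best earlier guarantee we know of is the factor $2+\varepsilon$ of Muthukrishnan, Pál and Svitkina, which assumes that queries are evenly mixed over the day.

We give approximation schemes when the distributions are known, and the keywords and the day length are independent given one of $d$ day types. Each keyword may have an arbitrary arrival pattern. For constant $d$, we find in polynomial time a policy that earns $1-\varepsilon$ of the optimal profit using $1+\varepsilon$ times the budget. No extra budget is needed when each keyword has a fixed cost and profit per click, the costs are all 1 or all small, and the advertiser sets per keyword budgets and bid probabilities. We also improve the factor $2+\varepsilon$ to $1+\varepsilon$. For arbitrary integer costs and an exact, polynomially bounded budget, we give a quasi-polynomial time scheme.

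Under standard complexity assumptions, the exponent of the running time must grow as $\varepsilon$ decreases, and the general problem with an exact budget has no polynomial time scheme.

# Chapter 1. Introduction

## 1.1 Search-Based Advertising with a Daily Budget

A search engine shows ads next to the results of a query and charges an advertiser for each click. The advertiser does not approve these purchases one at a time. It states a daily budget and makes three kinds of decisions in advance:

1. Which keywords to bid on.
2. How much each keyword may spend.
3. With what probability to bid on a query of each keyword.

The campaign then runs until either the day or the budget ends. The value of a keyword thus depends on when its queries arrive and on what the other keywords have spent by then. Adding a profitable keyword may lower the total profit. This work studies how well the best configuration can be computed.

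## 1.2 Keyword Optimization under Uncertain Traffic

Rusmevichientong and Williamson [2] study queries drawn from a fixed distribution over the keywords. They sort the keywords by profit to cost ratio and learn a good prefix of this list. Their guarantee requires small costs and a concentrated number of queries.

Muthukrishnan, Pál and Svitkina [3] assume that queries are evenly mixed, so that an exhausted budget cuts all keywords by the same fraction. They consider three models:

1. In the proportional model only the total volume is random, and a fractional prefix is optimal.
2. In the independent model each keyword has its own random volume. Some prefix earns half as much as the best keyword set, which gives a $(2+\varepsilon)$-approximation.
3. In the scenario model the joint distribution is an explicit list, and optimization is NP-hard. DasGupta and Muthukrishnan [4] study this model further.

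Netzer [1] makes the order of the queries explicit and allows per keyword budgets. In his offline problem one policy has to serve a given list of days. He proves NP-hardness and leaves an approximation scheme as an open problem. He also shows that a prefix is the optimal choice of bid probabilities when queries are i.i.d., whatever the distribution of the day length.

Some restriction on correlation is necessary. With unit costs, a budget of one click and arbitrarily many weighted days, the offline problem is assortment optimization under ranking preferences. Aouad et al. [5] show that this problem is NP-hard to approximate within $k^{1-\varepsilon}$, where $k$ is the number of keywords.

## 1.3 Related stochastic optimization problems

The closest earlier result is due to Bowers, Garbea, Pountourakis and Taggart [6]. They give a polynomial time approximation scheme (PTAS) for pricing and assortment problems in which a buyer with independent utilities takes a single item. In our terms this is a budget of one click. They mention purchases of several items as a direction for future work.

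We borrow their plan of guessing a few thresholds and then running a dynamic program. We also borrow their idea of *utility alignment*, which says that an optimal solution earns little from events deep in the tail. They prove a square root bound of this kind under a positive correlation assumption. Our Lemma 3 is such a bound for every budget, and in place of that assumption it uses only the option of switching keywords off. Chawla et al. [7] use a related guess-and-certify scheme to price Pandora's boxes.

Li and Deshpande [8] approximate a utility function by a short sum of exponentials, which turns independent sums into additive statistics. Chapter 3 uses their device.

The stochastic knapsack schemes of Bhalgat, Goel and Khanna [9] and of Li and Yuan [10] enlarge the capacity. De [11] avoids this for a chance-constrained version with restricted size distributions. In these problems an item consumes its size at one moment, whereas our keywords spend throughout the day in an order that the advertiser does not control. Chapter 4 uses Poisson approximation [12], as [10] does, and the enumeration of small samples, as in Lipton, Markakis and Mehta [13].

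## 1.4 Main results

Let $n$ be the input size and $B$ the daily budget. Throughout, the distributions are given, and the keywords and the day length are independent conditioned on one of $d$ day types.

In Chapter 2 we define a general model, together with its main special case, the *click model*, in which each keyword has a fixed cost and profit per click. We show that prefix policies may earn only an $O(1/k)$ fraction of the optimum, even for $d=1$.

In Chapter 3 we find, in time $n^{d\cdot\mathrm{poly}(1/\varepsilon)}$, a policy that earns $1-\varepsilon$ of the optimal profit using budget $(1+\varepsilon)B$ (Theorem 5). We then remove the extra budget in three cases:

- The click model with per keyword budgets and bid probabilities, when all costs are 1 or all are at most $(\varepsilon/12)^4B$ (Theorem 7).
- The independent model of [3], for both integer and fractional bids (Corollary 1).
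- Item pricing from finite price lists, for a buyer with independent values who takes up to $B$ items (Corollary 2).

In Chapter 4 we keep the budget exact in the general model, with arbitrary integer costs. The running time is $2^{\mathrm{poly}(d,\log n,\log B,1/\varepsilon)}$ (Theorem 9). This covers the policies in Netzer's question, which use per keyword budgets only.

In Chapter 5 we prove lower bounds for $d=1$. Unless FPT = W[1], the click model has no scheme with running time $f(\varepsilon)n^{O(1)}$, even for $B=1$ (Theorem 10). Under the Exponential Time Hypothesis (ETH), the general model with an exact budget has no PTAS, even if the time may depend polynomially on $B$ (Theorem 11).

Our exponents are large, so these are results about complexity rather than practical algorithms. We leave open whether the click model has a PTAS when the budget is exact and bid probabilities are not available.

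# Chapter 2. The Advertiser's Problem with Independent Keywords

In this chapter we define the model and show that prefix policies are inadequate for it. We then prove the lemma on which both of our algorithms rest.

## 2.1 Model definition

There are $k$ keywords, and a day consists of $m$ ordered slots. Each slot belongs to one keyword and holds at most one query. A moment at which several queries may arrive is represented by several consecutive slots. Nature draws a day type $s\in[d]$ with probability $w_s$, and a day length $N\le m$. We write $\Pr_s$ and $E_s$ for conditioning on the type.

Keyword $i$ has a finite menu of *settings*. Under setting $o$ it produces a random *stream*, which assigns a nonnegative integer cost and a nonnegative profit $r_o(t)$ to each of its slots $t$. Every menu contains the setting *off*, whose stream is zero. Let $C_o(t)$ be the total cost of the stream in slots $1,\dots,t$.

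The law of a stream depends only on its setting and on $s$. Given $s$, the day length and the $k$ streams are mutually independent. Dependence within a stream is unrestricted.

A *policy* $x=(x_1,\dots,x_k)$ fixes a setting for each keyword before $s$ and $N$ are known. Write $C_i=C_{x_i}$, $S=\sum_iC_i$ and $S_{-i}=S-C_i$. The profit of slot $t$ is *collected* if $t\le N$ and $S(t)\le B$. As in [1], the campaign stops at the first query that does not fit.

For $\omega=(s,t,y)$ define
$$\mu_o(\omega)=w_s\Pr\nolimits_s[N\ge t]\;E_s\big[r_o(t)\mathbf 1\{C_o(t)=y\}\big],\qquad p_i^x(\omega)=\Pr\nolimits_s[S_{-i}(t)+y\le B],$$
where $r_o(t)=0$ in the slots of other keywords. By independence, the expected profit is
$$\Pi_B(x)=\sum_i\sum_\omega\mu_{x_i}(\omega)\,p_i^x(\omega).\tag{1}$$
Let $OPT_B=\max_x\Pi_B(x)$. The given budget is a positive integer, but we also use this notation for rational budgets.

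The input lists, in binary, the nonzero values of $\mu$ and the law of every $C_o(t)$ under every type. Hence $k$, $m$, $d$ and the number of settings are at most $n$. We assume $0<\varepsilon\le1/2$ and write $u_+=\max(u,0)$.

In a *mixed policy* each keyword draws its setting independently. Formula (1) remains valid with averaged tables. The profit is an average of profits of ordinary policies, so it is at most $OPT_B$.

**The click model.** Here keyword $i$ has a positive integer cost $c_i$ and a profit $\pi_i$ per query. Its queries occupy a random subset of its slots, with $X_i(t)$ of them up to slot $t$. A setting is a pair $(b,K)$ with $b\in[0,1]$ and $K\in\{0,\dots,m\}$. The advertiser bids on each query independently with probability $b$, and the stream consists of the first $K$ such queries. Thus $c_iK$ is the per keyword budget.

The input gives the numbers $c_i,\pi_i,w_s$ and the laws of $N$ and of each $X_i(t)$ under each type. Let $Z(t)\sim\mathrm{Bin}(X_i(t),b)$. Then $C_i(t)$ has the law of $c_i\min(K,Z(t))$, and the $j$th bid falls in slot $t$ with probability $\Pr_s[Z(t)\ge j]-\Pr_s[Z(t-1)\ge j]$. The tables of a setting can therefore be computed in polynomial time. The offline problem of [1] is the case in which each day type is a deterministic sequence and $b=1$.

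The following claim reduces the click model to finite menus.

**Claim 1.** *In the click model, restricting the bid probabilities to multiples of $1/L$ loses at most $(m/L)\,OPT_B$.*

**Proof:** Give each slot an independent uniform number in $[0,1]$, and bid when this number is at most $b$. Rounding every $b$ down cannot increase any cumulative cost, or the rank of a query among the bids of its keyword. So a collected query remains collected unless its number falls in an interval of length at most $1/L$.

The expected loss in a slot $t$ of keyword $i$ is therefore at most $\pi_i\Pr[t\le N,\ t\text{ holds a query}]/L$, and it is zero if $c_i>B$. If $c_i\le B$, bidding on $i$ alone with $b=K=1$ earns $\pi_i$ on this event. Hence each slot loses at most $OPT_B/L$. ∎

## 2.2 Prefix policies

A prefix policy sorts the keywords by decreasing $\pi_i/c_i$. It buys an initial segment in full, the next keyword partially, and nothing else. The factor 2 of [3] does not extend to our model. The following example is in the spirit of the bad instances of [1, 3], but its keywords are independent.

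**Claim 2.** *For every even $k\ge6$ there is a click model instance with $d=B=1$ and unit costs in which every prefix policy earns at most $(20/k)\,OPT_B$.*

**Proof:** Let $L=k/2$, and let slot $i$ belong to keyword $i$. Keyword $2j-1$ appears with probability $1/L$ and has profit $L^j$. Keyword $2j$ always appears and has profit $2L^j$. Let $\Pr[N\ge2j-1]=L^{1-j}$ and $\Pr[N\ge2j]=L^{-j}$.

On its own, an odd keyword earns 1 and an even keyword earns 2. The odd keywords together earn $\sum_{j=1}^L(1-1/L)^{j-1}\ge k/4$.

Profits increase with the index, so a prefix policy selects a final segment of the slots. A fully bought even keyword blocks everything after it. Only the first three selected slots can therefore contribute, and they give at most 5. ∎

## 2.3 Queries that rarely fit

We will approximate the probabilities in (1) up to an additive error. This could be harmful, since the weights $\mu$ may be far larger than $OPT_B$. The next lemma shows that the loss is small.

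**Lemma 3.** *Every policy $x$ satisfies $\sum_{i,\omega}\mu_{x_i}(\omega)\sqrt{p_i^x(\omega)}\le2\,OPT_B$. Consequently, if $x$ is optimal and $\eta>0$, then*
$$\sum_{i,\omega}\mu_{x_i}(\omega)\big(p_i^x(\omega)-\eta\big)_+\ge(1-2\sqrt\eta)\,OPT_B.$$

**Proof:** Switch each keyword off independently with probability $1/2$. Fix $i$ and $\omega=(s,t,y)$. Let $A$ be the set of surviving keywords other than $i$, and let $A'$ be its complement in $[k]\setminus\{i\}$. Put $p(A)=\Pr_s[y+\sum_{l\in A}C_l(t)\le B]$.

Costs are nonnegative and the two sets are independent given $s$, so $p_i^x(\omega)\le p(A)p(A')$. It follows that $p(A)+p(A')\ge2\sqrt{p_i^x(\omega)}$. Since $A$ and $A'$ have the same distribution, the mean of $p(A)$ is at least $\sqrt{p_i^x(\omega)}$.

Keyword $i$ survives with probability $1/2$, independently of $A$. By (1), the mixed policy earns at least half of the first sum, and it earns at most $OPT_B$.

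The second statement follows from $p-(p-\eta)_+=\min(p,\eta)\le\sqrt{p\eta}$. ∎

We also need a standard tail bound. If $U_l\in[0,2]$ are independent, then Markov's inequality and the bound $e^{-u}\le1-0.4u$ on $[0,2]$ give
$$\Pr\Big[\sum_lU_l\le1\Big]\le\exp\Big(1-0.4\sum_lE\,U_l\Big).\tag{2}$$

# Chapter 3. Keyword Optimization in Polynomial Time

In this chapter we summarize each setting by an integer vector whose dimension depends only on $d$ and $\varepsilon$. Once the sum of these vectors is fixed, the profit is nearly additive over the keywords. This gives a scheme with a small budget slack, which we then remove in several cases.

## 3.1 Signatures

Let $U_o(t)=\min(C_o(t)/B,2)$ and $U_{-i}=\sum_{l\ne i}U_{x_l}$. Let $\varphi$ equal 1 on $[0,1]$, equal 0 on $[1+\varepsilon,\infty)$, and be linear in between. Then
$$\mathbf 1\{S_{-i}(t)+y\le B\}\le\varphi\big(y/B+U_{-i}(t)\big)\le\mathbf 1\{S_{-i}(t)+y\le(1+\varepsilon)B\}.\tag{3}$$

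Set
$$\eta=\frac{\varepsilon^2}{28},\qquad J=\Big\lceil\frac{9}{\varepsilon^2\eta^2}\Big\rceil,\qquad\kappa=\frac{\eta}{k3^J}.$$
The function $g(z)=\varphi(-\ln z)$, with $g(0)=0$, is $(5/\varepsilon)$-Lipschitz on $[0,1]$. Its Bernstein polynomial
$$\sum_{l=0}^Jg(l/J)\binom Jlz^l(1-z)^{J-l}=\sum_{j=1}^Jq_jz^j$$
is therefore within $5/(2\varepsilon\sqrt J)\le\eta$ of $g$. Hence
$$\Big|\varphi(u)-\sum_{j=1}^Jq_je^{-ju}\Big|\le\eta\quad\text{for all }u\ge0,\qquad\sum_j|q_j|\le\sum_l\binom Jl2^{J-l}=3^J.\tag{4}$$

Suppose that for each type $s$ some slots have been declared *checkpoints*. Given $\omega=(s,t,y)$, let $t^+$ be the first checkpoint of type $s$ at or after $t$, if there is one. For each checkpoint $(s,t)$ and each $j\in[J]$, put
$$\psi_o(s,t,j)=-\ln E_s\,e^{-jU_o(t)}\in[0,2J].$$
Compute a nonnegative integer $\sigma_o(s,t,j)$ with $|\kappa\sigma_o(s,t,j)-\psi_o(s,t,j)|\le\kappa$. The vector $\sigma_o$ is the *signature* of $o$.

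**Lemma 4.** *Let $o$ be a setting of keyword $i$, let $a\ge\sigma_o$ be an integer vector, and let $\omega=(s,t,y)$ be such that $t^+$ exists. From these data one can compute $f_o(\omega)\ge0$ with the following property. Every policy with $x_i=o$ and $\sum_l\sigma_{x_l}=a$ satisfies*
$$0\le E_s\,\varphi\big(y/B+U_{-i}(t^+)\big)-f_o(\omega)\le6\eta.$$

**Proof:** By independence, $E_se^{-jU_{-i}(t^+)}=\exp(-\sum_{l\ne i}\psi_{x_l}(s,t^+,j))$. Replacing the sum in the exponent by $\kappa(a-\sigma_o)(s,t^+,j)$ changes this value by at most $k\kappa$. By (4), the number
$$\sum_{j=1}^Jq_j\exp\big(-jy/B-\kappa(a-\sigma_o)(s,t^+,j)\big)$$
is within $\eta+3^Jk\kappa=2\eta$ of the expectation in the lemma. Compute a rational $F$ within $\eta$ of this number, and let $f_o(\omega)=(F-3\eta)_+$. ∎

If $t^+$ does not exist, we set $f_o(\omega)=0$.

## 3.2 Solving the problem with a budget slack

Let $M=5+3\ln(1/\eta)$ and $h=\lfloor M/(\varepsilon\eta)\rfloor+1$.

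**Signature Algorithm**

1. Enumerate all choices of at most $h$ checkpoints per type. For each choice, enumerate all integer vectors $a$ with entries between 0 and $k(2J/\kappa+1)$.
2. Discard the settings for which $\sigma_o\le a$ fails. Give each remaining setting the score $v_o=\sum_\omega\mu_o(\omega)f_o(\omega)$.
3. Maximize $\sum_iv_{x_i}$ subject to $\sum_i\sigma_{x_i}=a$. Use dynamic programming over the keywords, with the partial sum of the signatures as the state.
4. Return the policy with the highest score over all guesses.

**Theorem 5.** *For every instance with $d$ day types, the Signature Algorithm runs in time $n^{d\cdot\mathrm{poly}(1/\varepsilon)}$ and returns a policy $x$ with*
$$\Pi_{(1+\varepsilon)B}(x)\ge(1-\varepsilon)\,OPT_B.$$

**Proof:** There are at most $(m+1)^{dh}$ choices of checkpoints. A sum of signatures has at most $dhJ$ entries, each with $k^22^{O(J)}$ possible values. This gives the running time.

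We first show that scores are lower bounds on profits. The function $\varphi$ is nonincreasing and $U_{-i}(t)\le U_{-i}(t^+)$. By Lemma 4 and (3), every policy that is feasible in step 3 satisfies
$$f_{x_i}(\omega)\le\Pr\nolimits_s[S_{-i}(t)+y\le(1+\varepsilon)B].$$
Its score is therefore at most $\Pi_{(1+\varepsilon)B}(x)$.

It remains to find a guess under which an optimal policy $x^*$ has a high score. Let $\Lambda_s(t)=\sum_iE_sU_{x_i^*}(t)$, which is nondecreasing in $t$. Group the slots with $\Lambda_s(t)\le M$ by the value of $\lfloor\Lambda_s(t)/(\varepsilon\eta)\rfloor$. The groups are intervals, and there are at most $h$ of them. Take the last slot of each group as a checkpoint, and take $a=\sum_i\sigma_{x_i^*}$.

If $\Lambda_s(t)\le M$, then $E_s[U_{-i}(t^+)-U_{-i}(t)]\le\varepsilon\eta$. Since $\varphi$ is $(1/\varepsilon)$-Lipschitz, Lemma 4 and (3) give $f_{x_i^*}(\omega)\ge p_i^{x^*}(\omega)-7\eta$.

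If $\Lambda_s(t)>M$, then (2) gives $p_i^{x^*}(\omega)\le\exp(1-0.4(M-2))\le\eta$.

In both cases $f_{x_i^*}(\omega)\ge(p_i^{x^*}(\omega)-7\eta)_+$. By Lemma 3, the score of $x^*$ is at least $(1-2\sqrt{7\eta})\,OPT_B=(1-\varepsilon)\,OPT_B$. ∎

## 3.3 Removing the slack

If a slightly smaller budget has nearly the same optimum, we can run the algorithm on that smaller budget.

**Lemma 6.** *Let $0<\delta\le1/10$. Then $OPT_B\ge(1-6\delta)\,OPT_{(1+\delta)B}$ in each of the following cases:*

*(a) The click model, with $c_i\le\delta^4B$ for all $i$.*

*(b) Any instance in which no stream has total cost above $\delta^3B$.*

**Proof:** Let $x$ be optimal for budget $(1+\delta)B$. In case (b), call every keyword *short*. In case (a), call keyword $i$ short if its setting $(b_i,K_i)$ has $c_iK_i\le\delta^3B$, and *long* otherwise. A long keyword has $K_i>1/\delta$.

Switch each short keyword off with probability $2\delta$. For a long keyword, retain each bid with probability $1-2\delta$, and replace $K_i$ by
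$$K_i'=\lfloor(1-2\delta)K_i\rfloor\ge(1-3\delta)K_i.$$
All these choices are independent, and they define a mixed policy.

Fix a realization of the day and of the bids of $x$. The queries that $x$ collects from a long keyword are its first $\ell$ bids, for some $\ell\le K_i$. Ignoring those of rank above $K_i'$ therefore loses at most a $3\delta$ fraction of the profit.

Consider any other collected query, in a slot $t$ of keyword $i$. It is retained with probability $1-2\delta$, and it then belongs to the new stream of $i$. We bound the new cost of each keyword $l$ before slot $t$ as follows.

- A short keyword costs $C_l(t-1)$ if it is retained, and zero otherwise.
- A long keyword that has already made $K_l$ bids costs at most $(1-2\delta)C_l(t-1)$.
- Any other long keyword costs at most $c_l$ times its number of retained bids.

Let $Z$ be the sum of these bounds, omitting $i$ if it is short. Then $Z$ is independent of whether our query is retained, and the new total cost through slot $t$ is at most $Z+\delta^3B$.

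We have $EZ\le(1-2\delta)(1+\delta)B\le(1-\delta)B$. The random part of $Z$ is a sum of independent scaled Bernoulli variables. Their sizes are at most $\delta^3B$ and add up to at most $(1+\delta)B$, so $\mathrm{Var}\,Z\le2(1+\delta)\delta^4B^2$. Chebyshev's inequality gives
$$\Pr[Z>B-\delta^3B]\le\frac{2(1+\delta)\delta^4}{(\delta-\delta^3)^2}\le\delta.$$
The query is thus collected under budget $B$ with probability at least $1-3\delta$. The lemma follows since $(1-3\delta)^2\ge1-6\delta$. ∎

**Theorem 7.** *Consider the click model with $d$ day types, per keyword budgets and bid probabilities. Suppose that all costs equal 1, or that all costs are at most $(\varepsilon/12)^4B$. Then a policy with $\Pi_B(x)\ge(1-\varepsilon)\,OPT_B$ can be found in time $n^{d\cdot\mathrm{poly}(1/\varepsilon)}$.*

**Proof:** Let $\delta=\varepsilon/10$, and restrict the bid probabilities to multiples of $1/\lceil m/\delta\rceil$.

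Suppose that all costs are at most $(\varepsilon/12)^4B$, and put $B'=B/(1+\delta)$. Then $c_i\le\delta^4B'$. Apply Theorem 5 with budget $B'$ and accuracy $\delta$. By Claim 1 and Lemma 6,
$$\Pi_B(x)\ge(1-\delta)^2\,OPT_{B'}\ge(1-8\delta)\,OPT_B.$$

Otherwise all costs equal 1 and $B<(12/\varepsilon)^4$. Apply Theorem 5 with budget $B$ and accuracy $\min(\delta,1/(2B))$. The extra budget is less than 1, so it has no effect. By Claim 1, the profit is at least $(1-2\delta)\,OPT_B$. ∎

## 3.4 Evenly mixed queries and multi-unit buyers

In the independent model of [3], the click counts $X_i$ are independent, with explicitly listed finite distributions. For a bid vector $b$ put $V=\sum_ib_i\pi_iX_i$ and $D=\sum_ib_ic_iX_i$. The objective is
$$\mathrm{val}_B(b)=E\big[V\min(1,B/D)\big].$$

**Corollary 1.** *The independent model of [3] has a PTAS, both for $b\in\{0,1\}^k$ and for $b\in[0,1]^k$.*

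**Proof:** Let $\delta=\varepsilon/6$. Let $D_{\max}$ be the largest possible value of $\sum_ic_iX_i$, and put $u_1=\min(1,B/D_{\max})$.

For fractional bids, replace $b_i$ by zero if $b_i<\delta u_1$, and otherwise round it down to a power of $1-\delta$. This does not increase $D$. It decreases $V$ by at most $\delta V+\delta u_1\sum_i\pi_iX_i$. Bidding on everything has value at least $u_1E\sum_i\pi_iX_i$, so the loss is at most a $2\delta$ fraction of the optimum. The menus now have polynomial size.

Let $u_0=0$ and $u_{j+1}=\min(1,(1+\delta)u_j)$ for $j\ge1$, stopping when 1 is reached. Build a day of fixed length that consists of rounds. In round $j$, keyword $i$ has one slot, with cost $(u_j-u_{j-1})b_ic_iX_i$ and profit $(u_j-u_{j-1})b_i\pi_iX_i$. After clearing denominators, this is an instance of polynomial size with $d=1$.

For a budget $\beta\ge B$, let $j\ge1$ be the last round with $u_jD\le\beta$. Both the collected profit and $V\min(1,\beta/D)$ lie in $[u_jV,(1+\delta)u_jV]$. So $\Pi_\beta$ and $\mathrm{val}_\beta$ agree within a factor $1+\delta$. Also $\mathrm{val}_{(1+\delta)B}\le(1+\delta)\,\mathrm{val}_B$.

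Theorem 5 with accuracy $\delta$ therefore gives a $(1-\delta)/(1+\delta)^3\ge1-4\delta$ fraction of the best value on the menus. ∎

**Corollary 2.** *Suppose a buyer has independent values for $k$ items, with explicitly listed finite distributions. The seller withholds each item or prices it from a given finite list. The buyer takes up to $B$ items of largest nonnegative surplus, breaking ties by a fixed order of the items. Maximizing the expected revenue has a PTAS, with $B$ part of the input.*

**Proof:** Treat items as keywords and prices as settings. Create a slot for each item and each of its possible nonnegative surpluses, in the buyer's order of preference. An item produces at most one query, whose cost is 1 and whose profit is its price.

Now argue as in Theorem 7. Use Lemma 6(b) if $B\ge2\delta^{-3}$, and use a slack smaller than 1 otherwise. ∎

# Chapter 4. Keyword Optimization with an Exact Budget

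When a query may cost almost the whole budget, a slightly smaller budget can have a far smaller optimum. Costs can then no longer be rounded relative to $B$.

In this chapter we choose a separate cost scale for each slot. Costs above the scale are handled with no rounding. Costs below it are replaced by their mean. To pay for their fluctuations, we switch off a small random fraction of the keywords.

## 4.1 Profiles

For this chapter set
$$\rho=\frac\varepsilon2,\qquad\gamma=\frac{\varepsilon^2}{208},\qquad M=\frac{(48/\rho)^2}{\gamma},\qquad\delta=\frac{\gamma}{4M}.$$
Let $\Theta$ be the least power of two greater than $B$. We truncate all cumulative costs at $\Theta$ in the sums $S_{-i}$. This leaves (1) unchanged.

A *scale* is a power of two $\theta$ with $1\le\theta\le\Theta$. The *profile* of an integer variable $C\in[0,\Theta]$ at scale $\theta$ is the vector with entries
$$E[C\,\mathbf 1\{C<\theta\}]/\theta\qquad\text{and}\qquad\Pr[C\ge z],\quad z=\theta,\dots,\Theta.$$
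Its *load* is $E\min(C/\theta,1)$. The load is the sum of the first two entries, and it bounds every entry.

Define $\Delta(1)=0$. For $\theta>1$ define $\Delta(\theta)=4\theta\sqrt{M/\gamma}=\theta\rho M/12$.

**Lemma 8.** *Fix a scale $\theta$ and two families of independent variables, with sums $S$ and $S'$. Suppose that every variable has load at most $\delta$, each family has total load at most $2M$, and the summed profiles of the families differ by at most $3\gamma$ in every entry. Then for all real $z$,*
$$\Pr[S'\le z+\Delta(\theta)]\ge\Pr[S\le z]-6\gamma.$$

**Proof:** Write $S=S_{\rm lo}+S_{\rm hi}$, where $S_{\rm lo}$ adds the values below $\theta$ and $S_{\rm hi}$ adds the others. Split $S'$ in the same way.

Let $\nu$ be the sum of the laws in the first family, restricted to $[\theta,\Theta]$. A Bernoulli variable and a Poisson variable with the same mean $p$ are at total variation distance at most $p^2$ [12]. Hence $S_{\rm hi}$ is within $\sum_l\Pr[C_l\ge\theta]^2\le2M\delta=\gamma/2$ of a compound Poisson variable with intensity $\nu$. The same holds for $S'_{\rm hi}$ and the corresponding measure $\nu'$.

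The first compound Poisson variable is a sum of $\mathrm{Poisson}(2M)$ many independent draws from $\nu/(2M)$, with the remaining mass placed at zero. The second is represented in the same way. The distribution functions of the two kinds of draw differ by at most $3\gamma/(2M)$ everywhere. This distance is subadditive under convolution, so the distribution functions of the compound variables differ by at most $3\gamma$. Altogether, for all $z$,
$$\big|\Pr[S_{\rm hi}\le z]-\Pr[S'_{\rm hi}\le z]\big|\le4\gamma.$$
If $\theta=1$, the low parts vanish and the proof is complete.

Otherwise each low part has variance at most $2M\theta^2$. It is within $D=\theta\sqrt{2M/\gamma}$ of its mean, except with probability $\gamma$. The two means differ by at most $3\gamma\theta$. Therefore
$$\begin{aligned}\Pr[S\le z]&\le\Pr[S_{\rm hi}\le z-ES_{\rm lo}+D]+\gamma\\&\le\Pr[S'_{\rm hi}\le z-ES_{\rm lo}+D]+5\gamma\\&\le\Pr[S'\le z+2D+3\gamma\theta]+6\gamma.\end{aligned}$$
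Finally, $2D+3\gamma\theta\le\Delta(\theta)$. ∎

## 4.2 Solving the problem with an exact budget

**Theorem 9.** *For every instance with $d$ day types and integer costs, a policy with $\Pi_B(x)\ge(1-\varepsilon)\,OPT_B$ can be found in time $2^{\mathrm{poly}(d,\log n,\log B,1/\varepsilon)}$.*

**Proof:** Fix an optimal policy $x^*$. Let $x^\circ$ be the mixed policy obtained by switching each keyword of $x^*$ off with probability $\rho$. We describe a short list of facts about $x^*$ from which a good policy can be computed. The algorithm tries all such lists.

*Step 1: scales.* For each type $s$ and scale $\theta$, let $\tau_{s,\theta}$ be the last $t\in\{0,\dots,m\}$ at which the variables $C_{x_i^*}(t)$ have total load at most $M$. These times are nondecreasing in $\theta$.

Call $(s,t)$ *live* if $1\le t\le\tau_{s,\Theta}$. The scale of a live pair is the least $\theta$ with $t\le\tau_{s,\theta}$. If $(s,t)$ is not live, then (2), applied to the costs divided by $\Theta$, gives
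$$p_i^{x^*}(s,t,y)\le\exp(1-0.4(M-1))\le\gamma.\tag{5}$$

For a setting $o$, let $a_o$ be the concatenation of the profiles of $C_o(t)$ over all live pairs, each at its own scale. Let $\ell_o$ be the sum, over all $s$ and $\theta$, of the load of $C_o(\tau_{s,\theta})$ under type $s$ at scale $\theta$. Cumulative costs increase with time, so $\ell_o$ bounds the load of $o$ at every live pair. It also bounds every entry of $a_o$. Moreover,
$$\sum_i\ell_{x_i^*}\le W:=dM(1+\log_2\Theta).$$
Call $o$ *light* if $\ell_o\le\delta$. Let $H$ be the set of keywords whose setting in $x^*$ is not light. Then $|H|\le W/\delta$.

*Step 2: a small sample.* Let $A=\sum_{i\notin H}a_{x_i^*}$. Consider the random vector that equals $Wa_{x_i^*}/\ell_{x_i^*}$ with probability $\ell_{x_i^*}/W$ for each $i\notin H$, and equals zero otherwise. Its mean is $A$, and its entries lie in $[0,W]$. It has at most $dm(\Theta+1)$ entries.

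By Hoeffding's inequality and a union bound, some average $\hat A$ of $q=O(W^2\gamma^{-2}\log(dm\Theta))$ draws is within $\gamma$ of $A$ in every entry.

The algorithm guesses the times $\tau_{s,\theta}$, the set $H$ with its settings, and the $q$ sampled settings. These determine $\hat A$. The number of guesses is $n^{O(W/\delta+q)}$. We analyze the correct guess.

*Step 3: a linear program.* Call a mixed policy $x$ *feasible* if the following conditions hold.

- It agrees with $x^\circ$ on $H$.
- Outside $H$ it uses only light settings.
- The vector $\sum_{i\notin H}a_{x_i}$ is within $\gamma$ of $(1-\rho)\hat A$ in every entry.

These conditions are linear in the mixing probabilities, and $x^\circ$ satisfies them.

Take two feasible policies, a keyword $i$ and a live pair $(s,t)$. Let $\theta$ be the scale of the pair and let $\Delta=\Delta(\theta)$. We apply Lemma 8 to the costs $C_l(t)$ with $l\notin H\cup\{i\}$. Each has load at most $\delta$. By comparison with $x^\circ$, each total load is at most $M+4\gamma\le2M$. The summed profiles differ by at most $2\gamma+\delta\le3\gamma$.

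The keywords of $H\setminus\{i\}$ add an independent term with the same law under both policies. Conditioning on this term, we obtain for all $z$
$$\Pr\nolimits_s[S'_{-i}(t)\le z+\Delta]\ge\Pr\nolimits_s[S_{-i}(t)\le z]-6\gamma,\tag{6}$$
where $S$ and $S'$ belong to the two policies, in either order.

The algorithm finds any feasible policy $\bar x$, with cumulative costs $\bar S$. For live pairs it computes
$$f_i(s,t,y)=\big(\Pr\nolimits_s[\bar S_{-i}(t)+y+\Delta\le B]-6\gamma\big)_+,$$
and elsewhere it sets $f_i=0$. It then maximizes the linear function
$$v(x)=\sum_{i,\omega}\mu_{x_i}(\omega)f_i(\omega)$$
over the feasible policies. By (6), every feasible $x$ has $f_i(\omega)\le p_i^x(\omega)$, and so $v(x)\le\Pi_B(x)$.

*Step 4: the value of the program.* We claim that for every live pair,
$$\Pr\nolimits_s[S^\circ_{-i}(t)+y+2\Delta\le B]\ge p_i^{x^*}(s,t,y)-\gamma.\tag{7}$$
This is immediate if $\theta=1$, since then $\Delta=0$.

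If $\theta>1$, the total load of $x^*$ at scale $\theta/2$ exceeds $M$. Its total load at scale $\theta$ therefore exceeds $M/2$, and it is at least $M/3$ without keyword $i$. Let $\xi_l$ indicate that keyword $l$ is switched off, and put
$$Y=\sum_{l\ne i}\xi_l\min(C_{x_l^*}(t)/\theta,1).$$
This is a sum of independent variables in $[0,1]$, with $EY\ge\rho M/3$ and $\mathrm{Var}\,Y\le EY$. By Chebyshev's inequality,
$$\Pr\nolimits_s[Y<\rho M/6]\le\frac{12}{\rho M}\le\gamma.$$
Outside this event, switching off saves a cost of at least $\theta Y\ge2\Delta$. This proves (7).

Apply (6) to $x^\circ$ and $\bar x$, and combine it with (7). Together with (5), this gives $f_i(\omega)\ge(p_i^{x^*}(\omega)-13\gamma)_+$ for every $\omega$. By Lemma 3,
$$v(x^\circ)\ge(1-\rho)\big(1-2\sqrt{13\gamma}\big)\,OPT_B\ge(1-\varepsilon)\,OPT_B.$$
The solution of the linear program earns at least this much.

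*Step 5: rounding.* The profit of a mixed policy can be computed exactly by convolutions on $\{0,\dots,B\}$. It is affine in the mixture of each keyword. We can thus replace the mixtures by single settings, one keyword at a time, without lowering the profit.

The algorithm does this for every guess whose program is feasible, and returns the most profitable result. Each guess takes time polynomial in $n$, $B$ and $1/\varepsilon$. ∎

For fixed $\varepsilon$, the running time is quasi-polynomial when $B$ is polynomially bounded and $d$ is polylogarithmic. The theorem applies to the click model with arbitrary costs, without bid probabilities or, by Claim 1, with them.

# Chapter 5. Lower Bounds

In this chapter we show that the exponent in Theorems 5 and 7 must depend on $\varepsilon$, and that the exponent in Theorem 9 must depend on $B$. All instances have $d=1$, and $f$ denotes an arbitrary computable function.

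## 5.1 Problem setting

A *binary constraint system* has variables over an ordered finite alphabet and $D\ge1$ constraints. A constraint specifies two distinct variables and a nonempty set of allowed value pairs. Let $G$ be the number of variables plus the number of constraints. We use three known results.

1. Deciding satisfiability is W[1]-hard with parameter $G$, since it includes the clique problem [14].
2. For some constant $\alpha>0$, it is NP-hard to distinguish satisfiable systems from systems in which every assignment violates at least $\alpha D$ constraints. This is the PCP theorem; see [15].
3. Under ETH, for some constant $\alpha>0$, this distinction cannot be made in time $f(G)n^{O(1)}$ [16].

Both reductions check an equality by two opposite inequalities, which is a standard device. For each constraint $c$ and each of its variables $v$, create two blocks of slots, called *tests*. One block lists the alphabet in increasing order, and the other in decreasing order. For each value, the slots used by $c$ precede the slots used by $v$.

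Suppose that $v$ takes a value, and that $c$ chooses an allowed pair, which claims a value for $v$. A test is *passed* if the slot of $c$ for the claimed value precedes the slot of $v$ for the actual value. If the two values agree, both tests are passed. Otherwise exactly one is passed.

## 5.2 Lower bound for a budget of one click

**Theorem 10.** *Unless FPT = W[1], no algorithm finds a policy with $\Pi_B(x)\ge(1-\varepsilon)\,OPT_B$ in time $f(\varepsilon)n^{O(1)}$. This holds in the click model with $d=B=1$ and unit costs.*

**Proof:** Create a group of keywords for each constraint and each variable. Number the groups $1,\dots,G$, with the constraints first. The *members* of a group correspond to its allowed pairs or to its values. Each group also has one *guard* keyword.

Put $R_g^*=9(G+1-g)$. The members of group $g$ have profit $\pi_g=R_g^*-1$, and its guard has profit $\pi_g+8$.

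The day consists of zones $1,\dots,G$, followed by the tests. It always includes the zones, and it includes the tests with probability $\zeta=8^{-G}/(9G)$. Each keyword has at most one query:

- The guard of group $g$ appears in the middle of zone $g$ with probability $1/2$.
- A member of group $g$ appears in zone $g$ before the guard with probability $1/2$, and after the guard with probability $1/4$.
- With the remaining probability $1/4$, the member chooses uniformly among its tests and the option of not appearing. In a test it uses a slot of its own value.

A bid probability here acts as a mixed policy, so some set of keywords is optimal.

We first show that an optimal set is *regular*, meaning that it contains the guard and exactly one member of each group. Let $R_g$ be the expected profit from zones $g,\dots,G$, given that nothing was bought earlier, with $R_{G+1}=0$. Suppose that $j$ members of group $g$ are selected, and put $u=2^{-j}$. If the guard is selected, then
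$$R_g=\pi_g+4u-\frac{u^2}{2}(\pi_g-R_{g+1}).$$
Assume inductively that $R_{g+1}\le R_{g+1}^*=\pi_g-8$. Then $R_g\le\pi_g+4u(1-u)\le R_g^*$. If $j\ne1$, this improves to $R_g\le R_g^*-1/4$. If the guard is not selected, then $R_g\le\pi_g=R_g^*-1$.

For a regular group, the formula gives $R_g^*-R_g=(R_{g+1}^*-R_{g+1})/8$. So a regular set earns exactly $9G$ from the zones, and any other set earns at most $9G-2\cdot8^{-G}$ from them. The tests add at most $9G\zeta=8^{-G}$. Hence an optimal set is regular.

A regular set reaches the tests with its budget unspent with probability $8^{-G}\zeta$. Conditioned on this event, its $G$ members choose independently and uniformly among at most $2G$ options each. Their values matter only when the first occupied test contains both of its keywords.

Let $\Pi_0\le9G+1$ be the profit that would result if the constraint keyword always came first in that case. It can be computed from the constraint graph alone. A constraint keyword is worth at least 9 more than a variable keyword. If a test is failed, this difference is lost whenever its two keywords choose that test and all other members do not appear.

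Therefore $OPT_B=\Pi_0$ if the system is satisfiable, and $OPT_B\le\Pi_0-\zeta(16G)^{-G}$ otherwise. Profits can be evaluated exactly for $B=1$. An approximation with $\varepsilon$ depending only on $G$ would thus decide satisfiability. ∎

These instances are also assortment problems with independent utilities and a random outside option. The exponent in the PTAS of [6] for that problem must therefore depend on $\varepsilon$ as well, unless FPT = W[1].

## 5.3 Lower bound for an exact budget

**Theorem 11.** *There is a constant $\varepsilon_0>0$ such that, in the general model with $d=1$ and a fixed day length, finding a policy with $\Pi_B(x)\ge(1-\varepsilon_0)\,OPT_B$ is NP-hard. Under ETH, it cannot be done in time $f(B)n^{O(1)}$.*

**Proof:** Let $\alpha\le1$ be a rational constant that works in results 2 and 3. Number the tests $0,\dots,4D-1$ in time order. Set $B=2^{4D}$ and $\xi=\alpha/(32D)$.

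Each variable $v$ is a keyword whose settings are its values and off. When it is on, it has a free query at the start of the day, with profit 2 for each constraint that contains $v$. In each of its tests $j$ it has a sure query at the slot of its value, with cost $2^j$ and no profit.

Each constraint is a keyword whose settings are its allowed pairs and off. When it is on, it has at most one query. For each of its four tests $j$, this query falls in test $j$ with probability $\xi$, at the slot of the claimed value. It then has cost $B-2^j+1$ and profit $1/\xi$.

The sure queries in the tests before $j$ cost at most $2^j-1$ in total. So if test $j$ is passed and no other constraint keyword has a query, the constraint's query fits. If the variable is on and the test is failed, the query does not fit.

A satisfying assignment therefore earns at least
$$4D+4D(1-4D\xi)=(8-\alpha/2)D.$$

Now take any policy, and read an assignment from it, giving arbitrary values to the variables that are off. Charge to each of the $2D$ pairs $(c,v)$ its share of the free query of $v$ and the profit of its two tests. A pair earns at most 4. It earns at most 3 if either keyword is off or if their values disagree. Every violated constraint has such a pair.

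Hence a policy whose assignment violates at least $\alpha D$ constraints earns at most $(8-\alpha)D$. Let $\varepsilon_0=\alpha/16$, so that $(1-\varepsilon_0)(8-\alpha/2)>8-\alpha$. On a satisfiable system, a $(1-\varepsilon_0)$-approximate policy then yields an assignment that violates fewer than $\alpha D$ constraints.

The reduction takes polynomial time, and $B$ depends only on $D\le G$. Results 2 and 3 give the two statements. ∎
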